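# Minimax Rates for Sparse StoNets via Imputation and Regularized Optimization, without a Contraction Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-StoNet modeling quantifies the prediction uncertainty of a deep network by fitting a sparse stochastic neural network (StoNet) with the imputation regularized-optimization (IRO) algorithm. Its justification, Theorem 1 of Sun and Liang (2025), assumes that the population EM map is a uniform contraction. We show that this assumption fails in the small-noise regime for which the theorem is stated, and we give an analysis that does not use it. From a pilot estimate, IRO recovers an $s$-sparse network among $D$ parameters with squared error of order $s\log(nD)/(n\sigma^2)$, where $\sigma$ is the hidden noise level. Denoising the imputations by one backward pass removes the factor $\sigma^{-2}$ and attains the minimax rate, for regression and for classification. The input dimension and the hidden widths may be almost exponential in $n$. We verify the structural assumptions, and construct a pilot, for every fixed regular tanh network.

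## 1 Introduction

Large deep neural networks (DNNs) often predict accurately while misjudging their own uncertainty. Sun and Liang (2025) proposed a remedy: regress the response on the last hidden layer of a trained DNN with a sparse StoNet, and derive prediction intervals from that fit. Their guarantee for these intervals rests on consistent estimation of the StoNet weights by the IRO algorithm.

Their main theorem has two parts. The first bounds the distance between each iterate and a moving target, which is assumed to be sparse. The second passes to the true parameter by assuming that the EM map contracts. The resulting bound deteriorates quickly as the hidden noise vanishes, and it is slower than $n^{-2/3}$ for classification.

This paper bounds the distance to the true parameter directly, with neither assumption. The difficulty is that one iteration removes only a fraction of order $\sigma^2$ of the error, while every iteration injects fresh imputation noise. We show that the damage done by this noise is proportional to the support size of the iterates, and that the support can be large only after a correspondingly large decrease of the objective. A potential function combining the two quantities then decreases geometrically. In exchange, we require fixed depth, a smooth activation, a curvature condition at the true parameter, and a pilot estimate.

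**Related Works.** Four lines of research are relevant.

- *Theory of StoNets.* The model is due to Liang, Sun and Liang (2022), and IRO to Liang et al. (2018). Kim, Sun and Liang (2026) study unpenalized IRO when the input dimension and total width are $o(n)$. Fang and Liang (2026) prove consistency of a penalized StoNet estimator in polynomial dimension.

- *Guarantees for EM.* Balakrishnan, Wainwright and Yu (2017) treat contractive EM maps. The high-dimensional theories of Wang et al. (2015) and Yi and Caramanis (2015) use contraction, exact E-steps, and fresh data at each iteration. Slow convergence of EM in low-noise linear models was studied by Petersen, Winther and Hansen (2005).

- *Algorithmic ingredients.* We take the geometrically decreasing penalty from Xiao and Zhang (2013) and Yi and Caramanis (2015). We count Lasso variables through the optimality conditions, as in Bickel, Ritov and Tsybakov (2009). Our denoising is a score-based control variate (Assaraf and Caffarel, 1999). It produces layerwise targets like those of Frerix et al. (2018) and Amid, Anil and Warmuth (2022).

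- *Identifiability.* Section 4 relies on the identifiability theorem of Vlačić and Bölcskei (2021) and the full-rank theorem of Grohs and Trödler (2026).

Section 2 reviews the model and the existing guarantee. Section 3 presents the algorithm and the main results. Section 4 treats tanh networks, and Section 5 concludes. All proofs are in the Appendix.

## 2 The StoNet and the Existing Guarantee

Consider a network with $p$ inputs, hidden widths $d_1,\dots,d_h$, and $q$ outputs. For an input $x$ and a noise vector $u=(u_1,\dots,u_h)$, define

$$
a_0=(1,x),\quad z_l=\theta_la_{l-1}+\sigma_lu_l,\quad a_l=(1,\psi(z_l)),\quad f_\theta(x,u)=\theta_{h+1}a_h. \tag{1}
$$

The matrix $\theta_l$ holds the biases and weights of layer $l$, and $\theta\in\mathbb R^D$ collects all entries. In the StoNet, $u$ is standard Gaussian and independent of $X$. Setting $u=0$ gives the DNN.

Given $f$, the response has negative log-likelihood $L(y,f)=A(f)-y^\top f$, up to a term free of $f$. Here $A(f)=\|f\|_2^2/2$ for Gaussian regression, with the known output variance scaled to one, and $A(f)=\log(1+\sum_je^{f_j})$ for classification with $q+1$ classes. We put $\sigma_{h+1}=1$, $\underline\sigma=\min_{l\le h}\sigma_l>0$, and $\bar\sigma=\max_{l\le h}\sigma_l\le1$.

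The data $(x_i,y_i)$, $i\le n$, are independent draws from the StoNet with parameter $\theta^*$. Its support $S$ has at most $s$ elements. Let $a_l^*$ denote the features at $(\theta^*,u=0)$, and let $\Sigma_l=\mathbb E\,a_l^*a_l^{*\top}$.

**Assumption 1.** (i) The activation $\psi$ is nonconstant and has three bounded continuous derivatives, with $|\psi|\le1$ and $\psi(0)=0$. (ii) $X\in[-1,1]^p$, $\Sigma_0$ is nonsingular, and $\mathbb E\exp\{(v^\top a_0)^2/B^2\}\le2$ for all unit vectors $v$. (iii) The $\ell_1$-norm of every row of every $\theta_l^*$, and the eigenvalues of every $\Sigma_l$, are at most $B$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(h,q,B,\psi)$.

Let $M$ be the population EM map. Sun and Liang (2025) assume that the rows of $M(\hat\theta^{(t-1)})$ in layer $l$ have $o(d_{l-1}^\zeta)$ nonzero entries at every iteration, where $d_0=p$. For regression, they bound $\mathbb E\|\hat\theta^{(t)}-M(\hat\theta^{(t-1)})\|_2^2$ by

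$$
r_n\asymp\sigma_1^2d_1p^\zeta\frac{\log p}n+\sum_{l=2}^{h+1}\frac{\sigma_l^2}{\sigma_{l-1}^4}d_ld_{l-1}^\zeta\frac{\log d_{l-1}}n.
$$

For classification, the last summand decays as $n^{-2(1-\varepsilon)/3}$. Their Assumption 5 requires $\|M'(\theta)\|_{\rm op}\le\rho^*<1$ for all $\theta$ and all large $n$. It leads to the bound $\sqrt{r_n}/(1-\rho^*)$ on the distance to $\theta^*$.

**Proposition 1.** *Under Assumption 1, if $M$ is differentiable at $\theta^*$, then $M'(\theta^*)$ has an eigenvalue of at least $1-C\sigma_1^2$.*

Assumption 1-(v) of that paper forces $\sigma_1\to0$, so no fixed $\rho^*<1$ exists. Even if $\rho^*$ may depend on $n$, the argument gives a squared error bound of order at least $r_n/\sigma_1^4$.

## 3 Sparse StoNets without Contraction

### 3.1 The IRO Algorithm with Denoised Imputation

**Algorithm 1.** The inputs are a pilot $\tilde\theta$, penalty levels $\lambda\le\lambda_1$, a decay rate $\gamma$, and imputation numbers $m_t\ge1$. Set

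$$
\hat\theta_j^{(0)}=\tilde\theta_j1\{|\tilde\theta_j|>\lambda_1\},\qquad \lambda_t=\max\{\lambda,(1-\gamma)^{t-1}\lambda_1\}.
$$

For $t=1,\dots,T$, where $T\le\infty$, put $\theta=\hat\theta^{(t-1)}$ and perform three steps.

- **Imputation.** For each observation, draw $m_t$ independent copies of $u$ from
$$\Pi_i(du)\propto\exp\{-\|u\|_2^2/2-L(y_i,f_\theta(x_i,u))\}\,du,$$
and compute $z_l$ and $a_l$ from (1). Let $\mathbb P_t$ denote the average over these $nm_t$ draws.

- **Responses.** Put $R_l=\theta_la_{l-1}+\sigma_lV_l$. The *plain* version uses $V_l=u_l$, so that $R_l=z_l$. The *denoised* version uses $V_l=-\nabla_{u_l}L(y,f_\theta(x,u))$.

- **Regularized optimization.** Let $\hat\theta^{(t)}$ be any minimizer over $\vartheta\in\mathbb R^D$ of
$$
\mathbb P_t\Big[\sum_{l=1}^h\frac{\|R_l-\vartheta_la_{l-1}\|_2^2}{2\sigma_l^2}+L(y,\vartheta_{h+1}a_h)\Big]+\lambda_t\|\vartheta\|_1. \tag{2}
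$$

With $m_t=1$, the plain version is the usual IRO iteration with a common Lasso penalty for all layers. The denoised version solves regressions of the same size and costs one additional backward pass. Since $f_\theta$ is bounded, exact draws from $\Pi_i$ can be obtained by rejection from the standard Gaussian law.

### 3.2 Convergence Rates of Sparse StoNets

Call a hidden neuron *idle* if its bias and all its incoming and outgoing weights vanish in $\theta^*$, and *active* otherwise. Let $\mathcal A\supseteq S$ be the set of coordinates attached to no idle neuron. The Fisher information of the DNN is

$$
I=\mathbb E\big[J^\top A''(f_{\theta^*}(X,0))J\big],\qquad J=\nabla_\theta f_{\theta^*}(X,0).
$$

Its rows and columns outside $\mathcal A$ vanish, so curvature can be required only on $\mathcal A$.

**Assumption 2.** Every hidden layer has an active neuron, and the eigenvalues of $I_{\mathcal{AA}}$ are at least $\kappa\in(0,1]$.

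Both $s$ and $\kappa$ may depend on $n$. Put $\nu=1$ for the plain version and $\nu=\bar\sigma$ for the denoised version, and define

$$
\epsilon=\sqrt{\frac{\log(nD)}n},\qquad\eta=\sup_{t\le T}\sqrt{\frac{\log(nDt)}{nm_t}}.
$$

**Assumption 3.** For a sufficiently large $C_0$ and a sufficiently small $c_0$, both depending only on $(h,q,B,\psi)$,

$$
\bar\sigma\le c_0\min\Big\{\frac\kappa s,\frac1{\sqrt{\log n}}\Big\},\qquad0<\gamma\le c_0\kappa\underline\sigma^2,\qquad
C_0\Big(\epsilon+\frac{\nu\eta}{\kappa\underline\sigma}\Big)\le\lambda\le\lambda_1\le\frac{c_0\kappa^2}{s^2}.
$$

The widths enter only through $\log D$, and the noise levels need not be ordered. Note that $\lambda_t=\lambda$ for $t\ge t_0:=1+\lceil\gamma^{-1}\log(\lambda_1/\lambda)\rceil$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let the pilot depend on the data in any way. There is a constant $C_1=C_1(h,q,B,\psi)$ such that, for either output layer and either version of Algorithm 1, the following hold with probability at least $1-C/n-P(\|\tilde\theta-\theta^*\|_\infty>\lambda_1)$.*

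*(i) Simultaneously for all $1\le t\le T$, the iterate $\hat\theta^{(t)}$ vanishes outside $\mathcal A$, and*

$$
\|\hat\theta^{(t)}-\theta^*\|_2\le C_1\frac{\sqrt s\,\lambda_t}\kappa,\qquad\|\hat\theta^{(t)}-\theta^*\|_1\le C_1\frac{s\lambda_t}\kappa.
$$

*(ii) Let $s_1$ be the number of entries of $\theta_1^*$ that exceed $C_1\sqrt s\lambda/\kappa$ in absolute value. If $t\ge t_0$, $k\ge8C_1s/(\kappa\sigma_1^2)$ and $t+k\le T$, then*

$$
\Big\|\frac1k\sum_{j=0}^{k-1}\hat\theta^{(t+j)}-\theta^*\Big\|_2\ge c\sqrt{s_1}\,\lambda.
$$

Take $m_t=m$ with $T$ polynomial in $nD$, or $m_t=\lceil m\log(nDt)/\log(nD)\rceil$ with $T=\infty$. The smallest admissible $\lambda$ then gives, for $t_0\le t\le T$,

$$
\|\hat\theta^{(t)}-\theta^*\|_2^2\lesssim\frac{s\log(nD)}{\kappa^2n}\Big(1+\frac{\nu^2}{m\kappa^2\underline\sigma^2}\Big). \tag{3}
$$

The table compares the bounds for one hidden layer, the architecture used in post-StoNet modeling, with $m=1$ and $\kappa$ fixed. Its first row grants the earlier argument the best contraction factor that Proposition 1 permits. Under the sparsity assumption of that row, $s\lesssim d_1p^\zeta$.

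| Result | Squared error, regression | Order in $n$, classification |
|---|---|---|
| Sun and Liang (2025) | $\dfrac{d_1p^\zeta\log p}{n\sigma_1^2}+\dfrac{d_1^\zeta\log d_1}{n\sigma_1^8}$ | $n^{-2(1-\varepsilon)/3}$ |
| Theorem 1, plain | $\dfrac{s\log(nD)}{n\sigma_1^2}$ | $n^{-1}\log n$ |
| Theorem 1, denoised | $\dfrac{s\log(nD)}n$ | $n^{-1}\log n$ |

When $s_1\asymp s$, part (ii) shows that the factor $\sigma_1^{-2}$ in the second row is really present at this penalty level, even after averaging the iterates. At any fixed depth, the denoised version has the rate in the third row whenever $\bar\sigma/\underline\sigma$ is bounded. No estimator does better in general.

**Proposition 2.** *Let $\theta^\circ$ satisfy Assumptions 1–2 with constants $(s^\circ,\kappa,B)$. Suppose $s^\circ\le k\le p/16$ and $k^2\log p\le c'n$, where $c'$ is small and may also depend on $s^\circ$ and $\kappa$. There is a finite set $\Theta$ of parameters within sup-norm distance $\epsilon$ of $\theta^\circ$, each satisfying Assumptions 1–2 with constants $(2k,\kappa/4,B+s^\circ+1)$, such that*

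$$
\inf_{\hat\theta}\max_{\theta\in\Theta}P_\theta\Big(\|\hat\theta-\theta\|_2^2\ge c\,\frac{k\log(p/k)}n\Big)\ge c.
$$

Thus, for fixed $\kappa$ and $\log(nD)\asymp\log(p/s)$, the denoised rate is minimax optimal, even among estimators that are given a valid pilot.

**Remark 1.** Algorithm 1 is equivariant under permutations of neurons, and under sign changes when $\psi$ is odd. The pilot therefore needs only to be close to some such copy of $\theta^*$, and the conclusions hold for that copy. If the data come from the DNN rather than the StoNet, Theorem 1 holds with $\epsilon+\bar\sigma$ in place of $\epsilon$ in Assumption 3; see the proof of Lemma 2.

Structure selection follows immediately from Theorem 1(i).

**Corollary 1.** *If $\min_{j\in S}|\theta_j^*|>2C_1\sqrt s\lambda/\kappa$, then on the event of Theorem 1, $\{j:|\hat\theta_j^{(t)}|>C_1\sqrt s\lambda/\kappa\}=S$ for all $t_0\le t\le T$.*

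### 3.3 Prediction Intervals of Sparse StoNets

The $\ell_1$ bound gives a rate for the coverage conditional on the test input. For $t_0\le t\le T$, write $\hat f=f_{\hat\theta^{(t)}}(\cdot,0)$.

**Corollary 2.** *Under the conditions of Theorem 1, and with the same probability up to the value of $C$, the following hold.*

*(i) For scalar regression, let $\hat\varsigma^2$ be the mean squared training residual of $\hat f$, and let $c_\alpha$ be the standard Gaussian $(1-\alpha/2)$-quantile. For a new pair $(X,Y)$,*

$$
\sup_x\Big|P\big(|Y-\hat f(x)|\le c_\alpha\hat\varsigma\mid X=x,\hat f,\hat\varsigma\big)-(1-\alpha)\Big|\le C(1+c_\alpha)\Big(\frac{s\lambda}\kappa+\bar\sigma\Big).
$$

*(ii) For classification, the fitted class probabilities satisfy $\sup_x\|A'(\hat f(x))-\mathbb E(Y\mid X=x)\|_2\le C(s\lambda/\kappa+\bar\sigma)$.*

## 4 An Illustrative Example

A tanh network is *regular* if every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight, and no two neurons of a hidden layer have the same row of $\theta_l$ up to sign. Both simulation networks of Sun and Liang (2025) are regular. We use two known results.

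- **(F1)** At a regular parameter, the partial derivatives of the network function with respect to all weights and biases are linearly independent functions of the input (Grohs and Trödler, 2026, Theorem 1.3).
- **(F2)** Two regular networks on the same inputs that realize the same function agree up to permutations and sign changes of hidden neurons (Vlačić and Bölcskei, 2021).

Let $\theta^*$ be a fixed regular network, padded with arbitrarily many idle neurons and unused inputs. Fix an integer $k\ge\max\{\|\theta^*\|_0,\|\theta^*\|_\infty\}$. Suppose that, uniformly in $p$:

- Assumption 1(ii) holds;
- any set of at most $2k$ inputs has a joint density bounded away from zero on the cube;
- the conditional covariance of the unused inputs, given the used ones, has eigenvalues bounded away from zero.

Independent uniform inputs are one example.

**Proposition 3.** *(i) Assumptions 1–2 hold with $B$ and $\kappa$ independent of $p$ and of the widths.*

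*(ii) Suppose $\omega_n=(\epsilon+\bar\sigma)^{1/2}\to0$. Let $\tilde\theta$ minimize $n^{-1}\sum_iL(y_i,f_\theta(x_i,0))+\omega_n\|\theta\|_0$ subject to $\|\theta\|_0\le k$ and $\|\theta\|_\infty\le k$. Then $\|\tilde\theta-\theta^*\|_\infty\to0$ in probability, up to permutations and sign changes of neurons.*

Now let $\log D=o(n)$, let the hidden layers share a noise level $\sigma=o(1/\sqrt{\log n})$, and take $\lambda_1$ to be a small constant. Started from this pilot, or any other consistent one, the denoised algorithm tuned as in (3) has squared error $O_P(\log(nD)/n)$ from iteration $t_0$ on, however fast $\sigma$ tends to zero.

## 5 Conclusion

We have bounded the estimation error of IRO for sparse StoNets without assuming contraction or sparsity of the working parameters. The bound is attained at the stated penalty level, and a denoised imputation makes it minimax optimal.

The result is local, and it requires $s^2\lambda\lesssim\kappa^2$. The pilot of Section 4 uses a subset search. Random initialization, growing depth, ReLU activations and approximate imputation are not covered.

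## Appendix A. Theoretical Proofs

Write $\Delta=\theta-\theta^*$, $\rho_i=1+\|y_i\|_2$ and $L_i=L(y_i,f_\theta(x_i,u))$. The negative marginal log-likelihood is, up to a constant,

$$
\ell_n(\theta)=-\frac1n\sum_i\log\mathbb E_{u\sim N(0,\mathrm{Id})}e^{-L_i}.
$$

The largest absolute entry of a matrix is denoted by $\|\cdot\|_{\max}$. We use the sub-Gaussian Hoeffding inequality, Bernstein's inequality and the usual net bounds as in Vershynin (2018). Assumptions 1–3 are in force in Sections A.1–A.4.

### A.1 Smoothness and sampling error

For a function $g(x,u)$, define $[g]=\sum_k\sup_{x,u}|\partial g/\partial u_k|$, where $k$ ranges over all hidden neurons. This seminorm bounds the Euclidean Lipschitz constant in $u$. By Minkowski's inequality, under any law of $(x,u)$ in which every $u_k$ has second moment at most 4,

$$
\|g(x,u)-g(x,0)\|_{L^2}\le2[g]. \tag{4}
$$

**Lemma 1.** *Let $\|\Delta\|_1\le1$.*

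*(a) Let $g$ be a coordinate of $a_l$ or $f_\theta$, or a partial derivative of one in $\theta$ of order at most two. Then $|g|\le C$, $\|\nabla_\theta g\|_\infty\le C$ and $[g]\le C\bar\sigma$.*

*(b) The Hessian in $u$ of each coordinate of $f_\theta$ has operator norm at most $C\bar\sigma^2$. The rows of $\partial f_\theta/\partial z_l$ have $\ell_1$-norm at most $C$.*

*(c) $\|I\|_{\rm op}\le C$. For $l\ge1$, the block of $\Sigma_l$ indexed by the intercept and the active neurons has size at most $s+1$ and eigenvalues at least $c\kappa$.*

*Proof.* For (a), use induction on the layer. Every row of $\theta_l$ has $\ell_1$-norm at most $B+1$. Multiplication by $\theta_l$ therefore increases the largest coordinatewise sup norm, or seminorm, by at most that factor. Differentiating in an entry of $\theta_l$ adds a single term of lower order, and the noise adds $\sigma_l$ to $[z_{lj}]$. Composition with $\psi$ is handled by

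$$[gg']\le\|g\|_\infty[g']+\|g'\|_\infty[g],\qquad [\psi^{(j)}(g)]\le C[g]\quad(j\le2).$$

The same induction bounds the first two derivatives in $u$ along a direction $w$ by $C\bar\sigma\|w\|_\infty$ and $C\bar\sigma^2\|w\|_\infty^2$. It also bounds the derivative in $z_l$ along $w$ by $C\|w\|_\infty$. This proves (b).

For (c), write $z_{h+1}=f$. Then $Jv=\sum_l(\partial f/\partial z_l)v_la_{l-1}^*$, so

$$v^\top Iv\le C\sum_l\mathbb E\|v_la_{l-1}^*\|_2^2\le C\|v\|_2^2.$$

Taking $v$ supported on the part of one active or output row that lies in $\mathcal A$ gives the lower eigenvalue bound. Each active neuron of a layer is attached to a different element of $S$, which gives the size bound. ∎

**Lemma 2.** *With probability at least $1-C/n$, the data satisfy the following for all $\|\Delta\|_1\le1$.*

*(a) $n^{-1}\sum_i\rho_i^3\le C$. For all $i$ and $u$, $\|\nabla_uL_i\|_2\le1$ and $\|\nabla_u^2L_i\|_{\rm op}\le\bar\sigma\le1/2$. Under $\Pi_i$, $\mathbb Eu_k^2\le3$, and every $\Lambda$-Lipschitz function $g$ satisfies $\mathbb Ee^{g-\mathbb Eg}\le e^{\Lambda^2}$.*

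*(b) $\|n^{-1}\sum_ia_l^*(x_i)a_l^*(x_i)^\top-\Sigma_l\|_{\max}\le C\epsilon$ for $0\le l\le h$.*

*(c) With $k_*=\lceil n/\log(nD)\rceil$, we have $n^{-1}\sum_i(v^\top a_0(x_i))^2\le C\|v\|_2^2$ whenever $\|v\|_0\le k_*$.*

*(d) $\|\nabla\ell_n(\theta)-I\Delta\|_\infty\le C(\epsilon+\bar\sigma\|\Delta\|_1+\|\Delta\|_1^2)$.*

*Proof.* (a) The $\rho_i$ are sub-Gaussian. Chebyshev's inequality gives the first claim, and a union bound gives $\max_i\rho_i\le C\sqrt{\log n}$. By Lemma 1, the gradient and Hessian are bounded by $C\rho_i\bar\sigma$ and $C\rho_i\bar\sigma^2$. The stated bounds follow because $\bar\sigma\sqrt{\log n}\le c_0$.

Hence $\Pi_i$ is $1/2$-strongly log-concave. The concentration inequality follows from the Bakry–Émery criterion and Herbst's argument (Bakry, Gentil and Ledoux, 2014, Chapter 5). In particular $\operatorname{Var}(u_k)\le2$. Integration by parts gives $\mathbb Eu=-\mathbb E\nabla_uL_i$, so $|\mathbb Eu_k|\le1$.

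(b) Apply Hoeffding's inequality to each entry.

(c) For a fixed unit vector $v$, $\mathbb E\exp\{\sum_i(v^\top a_0(x_i))^2/B^2\}\le2^n$. Take $1/2$-nets of the unit spheres of all supports of size $\min\{k_*,p+1\}$. Together they have at most $(5D)^{k_*}\le e^{Cn}$ points. Markov's inequality and a union bound prove the claim.

(d) The score of observation $i$ at $\theta^*$ is $\mathbb E_{\Pi_i}\nabla_\theta L_i$. It is centered and has entries bounded by $C\rho_i$. Hence $\|\nabla\ell_n(\theta^*)\|_\infty\le C\epsilon$.

The Hessian of observation $i$ is $\mathbb E_{\Pi_i}\nabla_\theta^2L_i-\operatorname{Cov}_{\Pi_i}(\nabla_\theta L_i)$. By (4), it differs entrywise from $\nabla_\theta^2L_i|_{u=0}$ by at most $C\rho_i^2\bar\sigma$. At $\theta^*$, the latter matrix has sub-Gaussian entries and mean

$$
I+\mathbb E\big[\{A'(f_{\theta^*}(X,0))-\mathbb E(Y\mid X)\}^\top\nabla_\theta^2f_{\theta^*}(X,0)\big].
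$$

The second term is entrywise $O(\bar\sigma)$, again by (4). Therefore $\|\nabla^2\ell_n(\theta^*)-I\|_{\max}\le C(\epsilon+\bar\sigma)$. The third partial derivatives of $\ell_n$ are bounded by $Cn^{-1}\sum_i\rho_i^3\le C$, and Taylor's formula proves (d).

If the data come from the DNN, then $\nabla_\theta L_i|_{u=0}$ is centered at $\theta^*$ and differs entrywise from the score by at most $C\rho_i\bar\sigma$. This replaces $\epsilon$ by $\epsilon+\bar\sigma$ in (d) and changes nothing else. ∎

From now on, fix data satisfying Lemma 2.

### A.2 The error of one imputation step

Fix an iteration $t$ and its starting value $\theta$. The increment of the smooth part of (2), from $\theta$ to $\theta+\delta$, is

$$
\hat Q(\delta)=\mathbb P_t\Big[\sum_{l\le h}\Big(\frac{\|\delta_la_{l-1}\|_2^2}{2\sigma_l^2}-\frac{V_l^\top\delta_la_{l-1}}{\sigma_l}\Big)+L(y,f_\theta+\delta_{h+1}a_h)-L(y,f_\theta)\Big].
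$$

Let $Q$ be its expectation over the imputations. Since $a_{l-1}$ does not depend on $u_l$, integration by parts gives

$$\mathbb E_{\Pi_i}[(u_l+\nabla_{u_l}L_i)a_{l-1}^\top]=0.$$

Thus $Q$ is the same for both versions, and it equals the usual EM surrogate. Jensen's inequality yields

$$
\ell_n(\theta+\delta)-\ell_n(\theta)\le Q(\delta),\qquad\nabla Q(0)=\nabla\ell_n(\theta). \tag{5}
$$

Define $\hat g=\nabla\hat Q(0)$, $\hat G_l=\mathbb P_ta_la_l^\top$, and

$$
\|\delta\|_*^2=\sum_{l=1}^{h+1}\sigma_l^{-2}\,\mathbb P_t\|\delta_la_{l-1}\|_2^2,\qquad
K(\delta)=\sum_j\min\{\|\delta_{1,j}\|_0,k_*\}+\sum_{l\ge2}\|\delta_l\|_0,
$$

where $\delta_{1,j}$ is row $j$ of $\delta_1$. The capped support size $K$ is subadditive.

**Lemma 3.** *Let $\theta$ be supported on $\mathcal A$, with $\|\Delta\|_1\le c\kappa/s$ for a small $c$. With conditional probability at least $1-C/(nt^2)$, the following hold.*

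*(a) For $l\ge1$, the block of $\hat G_l$ indexed by the intercept and the active neurons has eigenvalues in $[c\kappa,C]$. The diagonal entries for idle neurons are at most $C\bar\sigma^2$.*

*(b) $\|\hat g-\nabla\ell_n(\theta)\|_\infty\le C\nu\eta/\underline\sigma$.*

*(c) For all $\delta$ supported on $\mathcal A$ with $\|\delta\|_1\le2$,*

$$
Q(\delta)-\hat Q(\delta)\le C\nu\eta\sqrt{K(\delta)/\kappa}\,\|\delta\|_*+C\frac{s\bar\sigma}\kappa\|\delta\|_*^2.
$$

*Proof.* (a) Assumption 3 makes $\eta$ small, so Bernstein's inequality gives $\mathbb P_tu_k^2\le4$ for all $k$. By (4) and Lemmas 1 and 2(b),

$$\|\hat G_l-\Sigma_l\|_{\max}\le C(\bar\sigma+\|\Delta\|_1+\epsilon).$$

Multiplied by $s+1$, this is an arbitrarily small multiple of $\kappa$. Lemma 1(c) and Assumption 1(iii) then give the eigenvalue bounds. An idle neuron has activation $\psi(\sigma_lu_k)$, which gives the last claim.

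(b) Put $\xi=\hat g-\nabla\ell_n(\theta)$. In a hidden layer, each entry of $\xi_l$ is a centered average of independent terms $-\sigma_l^{-1}V_{lj}a_{l-1,k}$. Their sub-Gaussian norms are at most $C\rho_i\nu/\sigma_l$. In the output layer, the terms $(A'(f_\theta)-y_i)_ja_{h,k}$ are $C\rho_i\bar\sigma$-Lipschitz in $u$. Hoeffding's inequality and $n^{-1}\sum_i\rho_i^2\le C$ give

$$
\|\xi_l\|_{\max}\le C\nu\eta/\sigma_l,\qquad1\le l\le h+1. \tag{6}
$$

(c) By (a), every $\delta$ supported on $\mathcal A$ satisfies

$$
\sum_{l\ge2}\sigma_l^{-2}\|\delta_l\|_F^2\le C\|\delta\|_*^2/\kappa. \tag{7}
$$

Together with (6), this bounds $\sum_{l\ge2}|\langle\xi_l,\delta_l\rangle|$ by $C\nu\eta\sqrt{K(\delta)/\kappa}\,\|\delta\|_*$.

For the first layer, stack the vectors $V_1-\mathbb EV_1$ of all $N=nm_t$ draws into one vector $W$. In both versions, $V_1$ is $\nu$-Lipschitz in $u$. Hence $\mathbb Ee^{w^\top W}\le e^{\nu^2\|w\|_2^2}$ for all $w$. By a net argument, the projection of $W$ on a fixed $d$-dimensional subspace has norm at most $C\nu\sqrt{d+z}$ with probability at least $1-e^{-z}$.

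Consider all $\delta_1$ with $K(\delta_1)=k\ge1$. For each row, record its support if that has fewer than $k_*$ elements, and record the first $k_*$ column indices otherwise. There are at most $D^k$ records. A row of the second kind has fitted values in a space of dimension at most $n\le k_*\log(nD)$, because there are only $n$ design points. For a given record, the stacked vector of fitted values $\delta_1a_0$ therefore lies in a fixed subspace of dimension at most $k\log(nD)$. Its norm is at most $\sqrt N\sigma_1\|\delta\|_*$.

Take $z=3k\log(nDt)$ and a union bound over all records and all $k$. This gives, simultaneously for all $\delta$,

$$
|\langle\xi_1,\delta_1\rangle|\le C\nu\eta\sqrt{K(\delta)}\,\|\delta\|_*.
$$

It remains to bound the second-order remainder of $Q-\hat Q$. Both Hessians are block diagonal, with one block for each hidden row and one for the output layer. They coincide in the first layer. In a layer $l\ge2$, by (4), both are entrywise within $C\bar\sigma/\sigma_l^2$ of the matrix obtained by setting every $u$ to zero, uniformly on the segment $[0,\delta]$. Each such block has at most $q(s+1)$ coordinates in $\mathcal A$. The remainder is thus at most $Cs\bar\sigma\sum_{l\ge2}\sigma_l^{-2}\|\delta_l\|_F^2$, and (7) completes the proof. ∎

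### A.3 Proof of Part (i) of Theorem 1

In Steps 1–5, abbreviate $\lambda_t$ to $\lambda$. Let $C_I$ be the bound on $\|I\|_{\rm op}$ from Lemma 1. Set

$$
M_0=48+8C_I,\qquad b=s\lambda^2/\kappa,\qquad r=16(M_0+4)s\lambda/\kappa.
$$

Let $\mathcal B$ be the set of $\theta$ supported on $\mathcal A$ with $\|\Delta\|_1\le r$. Since $r\le Cc_0\kappa/s$, Lemmas 1–3 apply on $\mathcal B$. Define

$$
F(\theta)=\ell_n(\theta)-\ell_n(\theta^*)+\lambda(\|\theta\|_1-\|\theta^*\|_1),\qquad\mathcal E(\theta)=\Delta^\top I\Delta+\lambda\|\Delta\|_1.
$$

The constants $C_2$ and $C_3$ below do not depend on $C_0$ or $c_0$, which are chosen last.

**Step 1: the objective on $\mathcal B$.** By Assumption 3, each of $\epsilon$, $\bar\sigma r$ and $r^2$ is a small multiple of $\lambda$. Lemma 2(d) therefore gives $\|\nabla\ell_n(\theta)-I\Delta\|_\infty\le\lambda/8$ on $\mathcal B$. Assumption 2 gives $\lambda\|\Delta_S\|_1\le(b\,\Delta^\top I\Delta)^{1/2}$, so

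$$
\lambda(\|\theta\|_1-\|\theta^*\|_1)\ge\lambda\|\Delta\|_1-2\lambda\|\Delta_S\|_1\ge\lambda\|\Delta\|_1-\tfrac14\Delta^\top I\Delta-4b. \tag{8}
$$

Integrating the gradient bound from $\theta^*$ to $\theta$ yields

$$
\tfrac14\mathcal E-4b\le F\le2\mathcal E\quad\text{on }\mathcal B. \tag{9}
$$

Now fix $\theta\in\mathcal B$ and imputations satisfying Lemma 3. Then

$$
\|\hat g-I\Delta\|_\infty\le\lambda/4. \tag{10}
$$

Let $\delta$ be any minimizer of

$$\Psi(\delta)=\hat Q(\delta)+\lambda(\|\theta+\delta\|_1-\|\theta\|_1)$$

subject to $\theta+\delta\in\mathcal B$. Step 5 will remove this constraint. Put $\theta^+=\theta+\delta$ and $\Gamma=-\Psi(\delta)$. On the feasible set, the Hessian of $\hat Q$ lies between the quadratic forms $c\|\cdot\|_*^2$ and $\|\cdot\|_*^2$. Optimality of $\delta$ thus implies

$$
\Gamma\ge c\|\delta\|_*^2. \tag{11}
$$

**Step 2: the guaranteed decrease.** Lemmas 2(b) and 3(a) give, for some $C_2\ge1$,

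$$
\|\Delta\|_*^2\le C\underline\sigma^{-2}(\|\Delta\|_2^2+\epsilon\|\Delta\|_1^2)\le\frac{C_2\,\mathcal E(\theta)}{\kappa\underline\sigma^2}.
$$

Put $\mu=\kappa\underline\sigma^2/(2C_2)$. The increment $-\mu\Delta$ is feasible. By convexity of the $\ell_1$-norm, (8) and (10),

$$
\Psi(-\mu\Delta)\le-\mu\{\tfrac34\mathcal E(\theta)-4b\}+\tfrac12\mu^2\|\Delta\|_*^2.
$$

Therefore

$$
\Gamma\ge\mu\{\tfrac12\mathcal E(\theta)-4b\}. \tag{12}
$$

**Step 3: a large support requires a large decrease.** Let $H=\int_0^1\nabla^2\hat Q(\tau\delta)\,d\tau$, so that $\nabla\hat Q(\delta)=\hat g+H\delta$. Suppose $j\notin S$ and $\theta_j^+\ne0$. Moving this coordinate toward zero is feasible, so $|\nabla_j\hat Q(\delta)|\ge\lambda$. By (10),

$$|(I\Delta+H\delta)_j|\ge3\lambda/4.$$

Let $\mathcal J$ consist of all such coordinates, keeping only $k_*$ of them in any first-layer row that has more. Then $K(\theta^+)\le s+|\mathcal J|$. Lemmas 2(c) and 3(a) give $\|H_{\mathcal{JJ}}\|_{\rm op}\le C/\underline\sigma^2$. Since $H$ is positive semidefinite, (11) implies

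$$
\|(H\delta)_{\mathcal J}\|_2^2\le\|H_{\mathcal{JJ}}\|_{\rm op}\,\delta^\top H\delta\le C\Gamma/\underline\sigma^2.
$$

Also $\|I\Delta\|_2^2\le C_I\mathcal E(\theta)$. Hence $\lambda^2|\mathcal J|\le C\{\mathcal E(\theta)+\Gamma/\underline\sigma^2\}$. Multiplying by $\mu\le\underline\sigma^2$ and using (12), we obtain, for some $C_3\ge1$,

$$
\mu\lambda^2K(\theta^+)\le C_3(\mu b+\Gamma). \tag{13}
$$

**Step 4: the potential.** Define

$$
\Omega(\theta)=\frac{\mu\lambda^2K(\theta)}{12C_3},\qquad\Phi=F+2\Omega.
$$

Assumption 3 gives $\nu^2\eta^2/\kappa\le2C_2\mu\lambda^2/C_0^2$ and $s\bar\sigma/\kappa\le c_0$. By Lemma 3(c), (11) and Young's inequality,

$$
Q(\delta)-\hat Q(\delta)\le\tfrac14\Gamma+C\nu^2\eta^2K(\delta)/\kappa\le\tfrac14\Gamma+\Omega(\theta)+\Omega(\theta^+).
$$

By (5), $F(\theta^+)\le F(\theta)-\Gamma+Q(\delta)-\hat Q(\delta)$. Applying (13), and then (12) and (9), gives

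$$
\begin{aligned}
\Phi(\theta^+)&\le F(\theta)+\Omega(\theta)-\tfrac34\Gamma+3\Omega(\theta^+)\\
&\le F(\theta)+\Omega(\theta)-\tfrac12\Gamma+\tfrac14\mu b\\
&\le(1-\mu/8)\Phi(\theta)+3\mu b.
\end{aligned}
$$

Assume from now on that $\Phi(\theta)\le M_0b$. Since $M_0\ge48$, this inequality and (9) yield

$$
\Phi(\theta^+)\le(1-\mu/16)M_0b,\qquad\mathcal E(\theta^+)\le4(M_0+4)b,\qquad\|\theta^+-\theta^*\|_1\le r/4. \tag{14}
$$

**Step 5: removing the constraint.** By (14), the $\ell_1$ constraint is inactive. The Lasso optimality conditions therefore hold on $\mathcal A$. We claim that $|\nabla_j\hat Q(\delta)|\le\lambda/2$ for $j\notin\mathcal A$. For such $j$, $(I\Delta)_j=0$, so $|\hat g_j|\le\lambda/4$. It suffices to show that $|(H\delta)_j|\le\lambda/4$.

If $j$ belongs to the row of an idle neuron, then $(H\delta)_j=0$. Otherwise, $j$ connects an idle neuron to an active neuron or an output in some layer $l\ge2$. Let $\mathcal A'$ be the coordinates of $\mathcal A$ in the diagonal block of $H$ that contains $j$. Then $|\mathcal A'|\le q(s+1)$. By Lemma 3(a), the eigenvalues of $H_{\mathcal A'\mathcal A'}$ are at least $c\kappa/\sigma_l^2$, and $H_{jj}\le C\bar\sigma^2/\sigma_l^2$.

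Put $w=(H\delta)_{\mathcal A'}=H_{\mathcal A'\mathcal A'}\delta_{\mathcal A'}$. By (9), $\mathcal E(\theta)\le4(M_0+4)b$. The optimality conditions on $\mathcal A$ and (10) then give

$$\|w\|_2^2\le C(s\lambda^2+\|I\Delta\|_2^2)\le Cb.$$

By the Cauchy–Schwarz inequality,

$$
(H\delta)_j^2\le H_{jj}\,w^\top H_{\mathcal A'\mathcal A'}^{-1}w\le C\bar\sigma^2s\lambda^2/\kappa^2\le\lambda^2/16.
$$

This proves the claim, so $\theta^+$ minimizes (2) over $\mathbb R^D$. Because the optimality conditions are strict outside $\mathcal A$, every minimizer of (2) vanishes there. The set of minimizers is convex. By (14), its nonempty intersection with $\mathcal B$ lies within $\ell_1$-distance $r/4$ of $\theta^*$. Hence every minimizer lies in $\mathcal B$ and satisfies (14).

**Step 6: induction.** Let a subscript $t$ indicate the use of $\lambda_t$. We show that

$$
\hat\theta^{(t-1)}\in\mathcal B_t,\qquad\Phi_t(\hat\theta^{(t-1)})\le M_0b_t. \tag{15}
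$$

If $\|\tilde\theta-\theta^*\|_\infty\le\lambda_1$, then $\hat\theta^{(0)}$ is supported on $S$ and is within $2\lambda_1$ of $\theta^*$ in each coordinate. It therefore lies in $\mathcal B_1$. By (9), $\Phi_1(\hat\theta^{(0)})\le(8C_I+5)s\lambda_1^2\le M_0b_1$.

Suppose (15) holds at $t$ and the event of Lemma 3 occurs. Then $\hat\theta^{(t)}$ satisfies (14), so it lies in $\mathcal B_{t+1}$. Lowering the penalty does not increase $\Omega$. It increases $F$ by at most $\gamma\lambda_t\|\hat\theta^{(t)}-\theta^*\|_1\le5\gamma M_0b_t$. For small $c_0$ we have $7\gamma\le\mu/16$, and so

$$
\Phi_{t+1}(\hat\theta^{(t)})\le(1-\mu/16+5\gamma)M_0b_t\le(1-2\gamma)M_0b_t\le M_0b_{t+1}.
$$

This proves (15) at $t+1$. The probability that Lemma 3 first fails at some iteration is at most $\sum_tC/(nt^2)\le C/n$. Finally, $\mathcal E\ge\kappa\|\Delta\|_2^2+\lambda_t\|\Delta\|_1$ on $\mathcal B_t$, so (14) gives both bounds with $C_1=4(M_0+4)$. ∎

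### A.4 Proof of Part (ii) of Theorem 1

Let $j$ be one of the $s_1$ coordinates, and let $t\le\tau<t+k$. By part (i), $\hat\theta_j^{(\tau+1)}$ has the sign of $\theta_j^*$. Its optimality condition and (10) give

$$
\Big|\sigma_1^{-2}\{(\hat\theta_1^{(\tau+1)}-\hat\theta_1^{(\tau)})\hat G_0\}_j+\{I(\hat\theta^{(\tau)}-\theta^*)\}_j+\lambda\operatorname{sign}\theta_j^*\Big|\le\lambda/4.
$$

The matrix $\hat G_0$ does not depend on $\tau$, and its entries lie in $[-1,1]$. On averaging over $\tau$, the first term telescopes to a quantity of size at most $2C_1s\lambda/(\kappa k\sigma_1^2)\le\lambda/4$. The average error $\bar\Delta$ therefore satisfies $|(I\bar\Delta)_j|\ge\lambda/2$ on $s_1$ coordinates. The claim follows from $\|I\|_{\rm op}\le C_I$. ∎

### A.5 Proof of Proposition 1

Let $I_c$ and $I_o$ be the complete-data and observed-data information matrices of the StoNet at $\theta^*$. The matrix $I_c$ is block diagonal. Its blocks are $\sigma_l^{-2}\mathbb Ea_{l-1}a_{l-1}^\top$ for the hidden rows and $\mathbb E[A''\otimes a_ha_h^\top]$ for the output layer. It is positive definite, because $\Sigma_0$ is nonsingular and the activations of a layer are independent and nondegenerate given the previous layer.

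We have $M(\theta^*)=\theta^*$. Differentiating the first-order condition that defines $M$ gives the classical identity $M'(\theta^*)=\mathrm{Id}-I_c^{-1}I_o$ (Dempster, Laird and Rubin, 1977). The largest eigenvalue of this matrix is $1-\min_{v\neq0}v^\top I_ov/v^\top I_cv$.

Let $v$ be the coordinate vector of a first-layer bias. Then $v^\top I_cv=\sigma_1^{-2}$. The observed score in this direction is bounded by $C(1+\|Y\|_2)$, so $v^\top I_ov\le C$. ∎

### A.6 Proof of Proposition 2

At least $15p/16$ inputs are unused by $\theta^\circ$. By the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), there are at least $\exp\{ck\log(p/k)\}$ binary vectors on these inputs, each with $k$ ones, at mutual Hamming distance at least $k/2$.

Multiply these vectors by $\beta=c\sqrt{\log(p/k)/n}$. Add each resulting vector $v$ to the incoming weights of one fixed active first-layer neuron. Let $\Theta$ consist of these parameters and $\theta^\circ$. Their squared distances are at least $k\beta^2/2$.

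The active neurons are unchanged, so Assumption 1 holds with $B+s^\circ+1$. Let $w$ be supported on $\mathcal A$. By Lemma 1 and the formula for $Jw$ in its proof, adding $v$ changes $(A'')^{1/2}Jw$ by at most $Cs^\circ\|v\|_1\|w\|_2$ in $L^2$. Since $\|v\|_1=k\beta$ is small, Assumption 2 holds with $\kappa/4$.

Revealing $u$ can only increase the Kullback–Leibler divergence. The divergence between the laws of the sample under $\theta$ and $\theta^\circ$ is therefore at most

$$
\tfrac n2\,\mathbb E\|f_\theta(X,u)-f_{\theta^\circ}(X,u)\|_2^2\le Cn\,\mathbb E(v^\top X)^2\le Cnk\beta^2.
$$

For a small enough constant in $\beta$, this is at most $\frac1{16}\log(|\Theta|-1)$. Theorem 2.5 of Tsybakov (2009) then shows that every estimator errs by at least half the minimal distance with probability bounded away from zero. ∎

### A.7 Proof of Corollary 2

Put $e_n=s\lambda/\kappa+\bar\sigma$. Theorem 1 and Lemma 1 give $\sup_x\|\hat f(x)-f_{\theta^*}(x,0)\|_2\le Ce_n$. By (4), $w=f_{\theta^*}(x,u)-\hat f(x)$ has $L^2$-norm at most $Ce_n$ for every $x$. Part (ii) follows because $A'$ is Lipschitz.

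For (i), Bernstein's inequality gives

$$n^{-1}\sum_i(y_i-f_{\theta^*}(x_i,0))^2=1+O(\epsilon+\bar\sigma^2)$$

with probability at least $1-C/n$. Hence $|\hat\varsigma-1|\le Ce_n$. Given $X=x$, the residual $Y-\hat f(x)$ is the sum of $w$ and an independent standard Gaussian variable. The Gaussian distribution function is Lipschitz, which proves the claim. ∎

### A.8 Proof of Proposition 3

Here the constants may depend on the fixed network, on $k$, and on the design bounds.

(i) Only Assumption 2 needs proof. Let $X'$ and $X''$ be the used and unused inputs. Split a vector supported on $\mathcal A$ as $v=(v',v'')$, where $v''$ holds the weights leaving $X''$. Then

$$
Jv=J'(X')v'+\sum_j\beta_j(X')\,v_j''^\top X'',
$$

where $J'$ is the Jacobian of the unpadded network and $\beta_j$ is its column for the bias of first-layer neuron $j$.

By (F1), analyticity and the density bound, $\mathbb EJ'^\top J'$ has eigenvalues at least $c$. Taking the conditional variance given $X'$ yields

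$$
\mathbb E\|Jv\|_2^2\ge c\sum_i\mathbb E\Big\|\sum_j\beta_jv_{ji}''\Big\|_2^2\ge c\|v''\|_2^2.
$$

The triangle inequality gives $\|Jv\|_{L^2}\ge c\|v'\|_2-C\|v''\|_2$. Together these imply $\|Jv\|_{L^2}\ge c\|v\|_2$. Since $A''$ is bounded below on bounded sets, Assumption 2 follows.

(ii) Let $s=\|\theta^*\|_0$. There are at most $D^k$ supports of size $k$, and on each the loss is $C\rho_i$-Lipschitz in $\theta$. A net of mesh $1/n$ and Hoeffding's inequality show that the empirical risk is uniformly within $O_P(\epsilon)$ of its mean. By (4) and strong convexity of $A$ on bounded sets, the population excess risk is at least $c\|f_\theta(\cdot,0)-f_{\theta^*}(\cdot,0)\|_{L^2}^2-C\bar\sigma$. Comparing $\tilde\theta$ with $\theta^*$ gives

$$
c\|f_{\tilde\theta}(\cdot,0)-f_{\theta^*}(\cdot,0)\|_{L^2}^2+\omega_n(\|\tilde\theta\|_0-s)\le o_P(\omega_n).
$$

Thus $\|\tilde\theta\|_0\le s$ with probability tending to one, and the $L^2$ distance tends to zero in probability.

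It suffices to show that every deterministic feasible sequence with these two properties approaches the copies of $\theta^*$. After relabeling neurons and unused inputs, such a sequence lies in a compact set of networks with at most $2k$ inputs and widths at most $k$. Any limit point has at most $s$ nonzero parameters. By the density bound and analyticity, it realizes the same function as $\theta^*$.

Remove the idle neurons of this limit. If the result is not regular, one of three reductions applies:

- delete a neuron with no outgoing weight;
- absorb a neuron with no incoming weight into the biases of the next layer;
- merge two neurons whose rows agree up to sign.

Each reduction preserves the function and strictly lowers the number of nonzero parameters. No layer becomes empty, because the function is nonconstant by (F1). Repeating the procedure therefore ends at a regular network. By (F2), that network has exactly $s$ nonzero parameters, so no reduction took place. The limit is thus a copy of $\theta^*$. ∎
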